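# Sparse Stochastic Shortest Path on Grids: Regret $K^{d/(2d-1)}$ Without Slips, Almost Linear With Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the adversarial Stochastic Shortest Path (SSP) problem with known transitions and full-information feedback, when at most $M$ state-action pairs have non-zero cost in each of $K$ episodes. Johnson, Rumi, Pike-Burke and Rebeschini showed that, in the worst case over MDPs, sparsity improves only a logarithmic factor. They asked whether the structure of the MDP can give more. We determine how much more it gives on grids. On the planar grid of radius $n\ge\sqrt M$, the minimax regret is $\Theta(\min\{K\sqrt M,\,(MK)^{2/3},\,\sqrt{nMK}\})$. On a large $d$-dimensional grid with fixed $M$, it is $\Theta(K^{d/(2d-1)})$, with no dependence on the diameter or on any hitting time. The lower bounds come from mazes, and the matching upper bounds from an isoperimetric bound valid on every deterministic MDP. This benefit is fragile: if actions slip with any fixed probability $p\in(0,1/3]$, the minimax regret for fixed $M$ becomes $\Theta(K/\log^{d-1}K)$.

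## 1 Introduction

In the adversarial SSP problem, a learner repeatedly travels from a start state to a goal while the costs change between episodes. Johnson et al. [1] introduced a sparse version, motivated by driving in a city where few roads are jammed on any given day. With at most $M$ non-zero costs per episode, they proved a regret bound of $O(\sqrt{DKT_\star\log MT_\star})$, where $D$ is the diameter and $T_\star$ is the expected hitting time of the best policy. They also built an MDP that forces regret $\Omega(\sqrt{DKT_\star\log M})$. They left open whether structural properties of the MDP allow polynomial rather than logarithmic benefits.

The question already matters for the simplest model of a city. On a grid of radius $n$, both $D$ and $T_\star$ exceed $n$. The upper bound of [1] is therefore at least $K$ once $n\ge\sqrt K$, even with one jam per day. On the other hand, their lower bound uses an MDP that looks nothing like a road network. We therefore ask:

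*Can a learner cope with a few jams in an arbitrarily large city, and at what rate?*

The answer depends on the geometry. The table gives the rates for one jam per episode on sufficiently large networks.

| Network | Minimax regret |
|---|---|
| Planar grid | $\Theta(K^{2/3})$ |
| $d$-dimensional grid | $\Theta(K^{d/(2d-1)})$ |
| Complete binary tree | $\Theta(\sqrt{K\log K})$ |
| $d$-dimensional grid with slips | $\Theta(K/\log^{d-1}K)$ |

**On deterministic grids, sparsity removes the diameter and the hitting time from the regret, at an exponent fixed by isoperimetry. An arbitrarily small slip probability raises that exponent to one.**

### 1.1 Contributions

- We prove a lower bound with three regimes for deterministic grids of any dimension $d\ge2$ (Theorem 3.1).
- We bound the regret on any deterministic MDP in terms of the sizes of its sets with small boundary (Theorem 4.2). On grids we then match the lower bound up to constants when $d=2$ or $M$ is fixed, and up to a factor $\sqrt{\log 3MK}$ otherwise (Theorem 4.3).
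- We show that no deep acyclic deterministic MDP with a bounded number $A\ge2$ of actions has regret of order below $\sqrt{K\log K}$, and that trees attain this rate (Theorem 4.4).
- We find the minimax regret on large slippery grids up to constants, for all $M$ and $K$ (Theorem 5.1).

**Technical contributions.** Both grid lower bounds derive the mean cost from a potential function, so that the sparsity budget is spent on walls. The walls form a maze in the deterministic case and a trap in the slippery case. For the upper bounds, the learner follows optimal routes for its own cost forecasts. This reduces the analysis to the geometry of a single vector, the sum of the forecasts.

### 1.2 Related works

**Adversarial SSP** was introduced by Rosenberg and Mansour [2]. Chen, Luo and Wei [3] obtained the worst-case rate $\widetilde\Theta(\sqrt{DT_\star K})$, and Zhao, Li and Zhou [4] gave a small-loss bound. The closest work is [1]. Besides the results above, it derives from [4] a bound with a factor $\sqrt{M/A}$, at the price of the hitting time of the uniform policy. These bounds all grow polynomially with $T_\star$, so none is sublinear uniformly in the size of a grid.

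**Sparse losses** were studied for experts by Kwon and Perchet [5], who found a gain of $\sqrt{M/A}$, and for bandits in [5, 6].

**Routing on graphs** is a classical online learning problem [7, 8], with bounds that grow with the path length. The one-shot game with one jam is the interdiction game of Washburn and Wood [9], from which we take the idea of randomising over a cut. Bergé et al. [10] show that grid structure helps in the Canadian Traveller Problem, which concerns a single trip and competitive ratios.

**Borrowed tools.** Our learner combines the response-based approachability of Bernstein and Shimkin [11] with exponential tests as in defensive forecasting [12]. Integrating over the level sets of a distance is standard in flow theory. Summing over isoperimetric scales is in the spirit of the resistance bound of Benjamini and Kozma [13].

## 2 Preliminaries

### 2.1 Problem setting

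We use the protocol of [1]. A known MDP $\mathcal M$ has a set $\mathcal S$ of $S$ states, $A$ actions per state, transitions $P$, a start $s_0$ and an absorbing goal $g\notin\mathcal S$. A policy is *proper* if it reaches $g$ almost surely from every state, and we assume one exists. Let $\Gamma$ be the set of state-action pairs.

An oblivious adversary fixes $c_1,\dots,c_K\in[0,1]^\Gamma$, each with at most $M\ge1$ non-zero entries. In episode $k$ the learner follows any strategy with finite expected hitting time. It observes $c_k$ after reaching $g$.

- The **cumulative cost** is $C=\sum_kc_k$. For a vector $v$ and $F\subseteq\Gamma$, we write $v(F)=\sum_{x\in F}v(x)$.
- The **optimal value** $J(v)$, for $v\ge0$, is the least expected total $v$-cost of a proper policy started at $s_0$.
- The **regret** $R_K$ is the learner's total cost minus $J(C)$.
- The **minimax regret** is $\mathcal R_K(\mathcal M,M)=\inf_{\text{learner}}\sup_{c_1,\dots,c_K}\mathbb E[R_K]$.
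- The **grid** $\mathcal G_{d,n,p}$, for $d\ge2$, has states $\{-n,\dots,n\}^d$, start $0$ and actions $\pm e_1,\dots,\pm e_d$. With probability $1-p$ the state moves by the chosen vector. With probability $p$ it *slips* and moves by one of the $2d$ vectors chosen uniformly. Leaving the box means reaching $g$.

Hidden constants depend only on $d$ unless stated otherwise.

### 2.2 SSP as online linear optimisation

Let $\Delta$ be the set of $q\in\mathbb R_{\ge0}^\Gamma$ satisfying
$$\sum_aq(s,a)-\sum_{s',a'}P(s\mid s',a')\,q(s',a')=\mathbb I\{s=s_0\}\qquad(s\in\mathcal S).\tag{1}$$
We use three standard facts [2, 14]. The expected visit counts of any strategy with finite expected hitting time lie in $\Delta$. For $q\in\Delta$, the policy $\pi_q(a\mid s)\propto q(s,a)$ has expected visit counts at most $q$. Finally, $J(v)=\min_{q\in\Delta}\langle q,v\rangle$, and a deterministic proper policy attains the minimum. In particular $J$ is superadditive.

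The sparse cost vectors have convex hull
$$\mathcal C=\{\mu\in[0,1]^\Gamma:\|\mu\|_1\le M\}.$$
Its vertices are the $0/1$ vectors with at most $M$ ones. All our upper bounds hold for costs in $\mathcal C$.

## 3 A lower bound from mazes

We first show that $\sqrt K$ regret is impossible on large grids, even with one jam.

**Theorem 3.1.** *For $n\ge6$, $1\le M\le n^d$ and $K\ge1$,*
$$\mathcal R_K(\mathcal G_{d,n,0},M)=\Omega\Big(\min\Big\{KM^{1/d},\ (MK)^{\frac d{2d-1}},\ \sqrt{nMK}\Big\}\Big).$$

The middle term is the smallest when $M^{1-1/d}\le K\le n^{2d-1}/M$. The costs in the proof are i.i.d., and their distribution may be given to the learner.

**Proof intuition.** Wind a corridor through a cube of side about $m$. Along it, place about $m^d$ gates, each with at least two lanes of mean cost $\alpha$. Neighbouring cells can be about $m^{d-1}$ gates apart along the corridor, so walls of mean cost about $\alpha m^{d-1}$ make shortcuts unprofitable. The sparsity budget then allows $\alpha\approx M/m^{2d-1}$.

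Every learner pays the mean cost of the corridor. In hindsight, one can choose the better lane at each gate and save about $\min\{K\alpha,\sqrt{K\alpha}\}$ there. Taking $m^{2d-1}\approx MK$ gives a constant saving per gate, and so regret of order $m^d$. The proof is in Appendix A.

## 4 The benefits of isoperimetry

A long corridor is expensive for the adversary because a large set has a large boundary. We now turn this observation into an upper bound.

A *test* is a tuple $(F,\eta,\lambda,\beta)$ with $F\subseteq\Gamma$, $\eta\in(0,\frac12]$, $\lambda,\beta>0$ and $\eta\lambda\ge\min\{|F|,M\}$. Given finitely many tests, indexed by $i$, the learner acts as follows in episode $k$.

1. Set
$$Z_{i,k}=\exp\Big(\frac1{\lambda_i}\sum_{l<k}\big[(1-2\eta_i)\mu_l(F_i)-c_l(F_i)\big]\Big),\qquad w_k=\sum_i(1-\eta_i)\beta_iZ_{i,k}\mathbf 1_{F_i}.$$
2. Compute a saddle point $(q_k,\mu_k)$ of $\min_{q\in\Delta}\max_{\mu\in\mathcal C}\langle q-w_k,\mu\rangle$.
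3. Execute $\pi_{q_k}$.

The problem in step 2 is a feasible linear program with non-negative value, so a saddle point exists. The vector $\mu_k$ acts as a forecast for which $q_k$ is optimal. The weight $Z_{i,k}$ grows when the forecasts overestimate the cost of $F_i$.

**Lemma 4.1.** *Let $\nu=\sum_k\mu_k$, so that $\|\nu\|_1\le MK$ and $\|\nu\|_\infty\le K$. For every cost sequence and all numbers $u_i\ge0$, with $0\log0=0$,*
$$\sum_k\langle q_k,c_k\rangle\le J(\nu)+\sum_i\lambda_i\beta_i+\sum_iu_i\Big(\lambda_i\log\frac{u_i}{\beta_i}+C(F_i)-(1-2\eta_i)\nu(F_i)\Big).$$

The proof is in Appendix B.

A deterministic MDP is a directed multigraph whose edges are the state-action pairs. For $U\subseteq\mathcal S$, let $\partial U$ be the set of edges leaving $U$, including those to $g$. Call $U$ *rooted* if it contains $s_0$ and each of its states is reachable from $s_0$ within $U$.

Throughout, $b$ ranges over $1,2,4,\dots$. Let $v_b\ge1$ bound the size of every rooted set with $|\partial U|<2b$. Let $E_b$ be the set of edges whose tail lies in at least one such set. With $\log_+=\max\{\log,0\}$, define
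$$h_b=\min\Big\{v_b\Big(1+\log_+\frac{|E_b|}{v_b}\Big),\ M\big(1+v_b\log 2A\big)\Big\}.$$

**Theorem 4.2.** *For every deterministic MDP and every real $B>0$,*
$$\mathcal R_K(\mathcal M,M)\le\frac{MK}B+2B\sum_{b\le B}\frac{h_b}b.$$

*Proof.* For each $b\le B$ put $\eta_b=b/(2B)$. We include one of two families of tests with rate $\eta_b$, according to which term attains the minimum in $h_b$.

- *Edge tests* are the singletons in $E_b$, with $\lambda=1/\eta_b$ and $\beta=\min\{1,v_b/|E_b|\}$.
- *Path tests* are the edge sets contained in some walk of at most $v_b$ steps from $s_0$, with $\lambda=M/\eta_b$ and $\beta=(2A)^{-v_b}$. There are at most $(2A)^{v_b}$ such sets.

Let $\delta(z)$ be the distance from $s_0$ to $z$ under edge lengths $\nu$, so that $\delta(g)=J(\nu)$. For $0\le t<J(\nu)$, the set $U_t=\{z:\delta(z)\le t\}$ is rooted. An edge $x$ from $z$ to $z'$ lies in $\partial U_t$ exactly when $\delta(z)\le t<\delta(z')$. These $t$ form an interval of length at most $\nu(x)$. Hence
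$$\int_0^{J(\nu)}|\partial U_t|\,dt\le MK.\tag{2}$$

Let $x_1,x_2,\dots$ be the edges of a simple path from $s_0$ to $g$ with $C$-cost $J(C)$. Let $I_j$ be the set of $t$ for which $x_j$ is the first edge of this path to leave $U_t$. The sets $I_j$ partition $[0,J(\nu))$, and their lengths satisfy $|I_j|\le\nu(x_j)$.

For non-empty $I_j$, let $b(j)$ be the power of two with
$$b(j)\le\min_{t\in I_j}|\partial U_t|<2b(j).$$
By (2), $\sum_jb(j)|I_j|\le MK$. The disjoint sets $F_b=\{x_j:b(j)=b\}$ therefore satisfy
$$J(\nu)-\sum_{b\le B}\Big(1-\frac bB\Big)\nu(F_b)\le\sum_j|I_j|\min\Big\{1,\frac{b(j)}B\Big\}\le\frac{MK}B.\tag{3}$$

If $x_j\in F_b$, the first $j$ states of the path lie in a rooted set with boundary smaller than $2b$. Thus $j\le v_b$ and $x_j\in E_b$. So $F_b$ consists of at most $v_b$ edges of $E_b$, and it lies in a walk of at most $v_b$ steps from $s_0$.

Apply Lemma 4.1 with the following multipliers at scale $b$. For edge tests, take $u_i=1$ on the singletons in $F_b$. For path tests, take $u_i=1$ on the set $F_b$. All other multipliers are zero. In both cases, the terms containing $\lambda_i$ at scale $b$ sum to at most $h_b/\eta_b$. By (3),
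$$\sum_k\langle q_k,c_k\rangle\le\frac{MK}B+\sum_{b\le B}\frac{h_b}{\eta_b}+\sum_{b\le B}C(F_b).$$
The last sum is at most $J(C)$. ∎

### 4.1 Upper bound on grids

**Theorem 4.3.** *Let $\theta=1$ if $d=2$, and $\theta=\min\{M,\log 3MK\}$ if $d\ge3$. For all $n,M,K\ge1$,*
$$\mathcal R_K(\mathcal G_{d,n,0},M)=O\Big(\min\Big\{KM^{1/d},\ \sqrt\theta\,(MK)^{\frac d{2d-1}},\ \sqrt{nMK}\Big\}\Big).$$

A fixed policy achieves the first term. The other two follow from Theorem 4.2 with $v_b\le b^{d/(d-1)}$. The details are in Appendix C.

**Remark.** On the grid, $T_\star$ can be of order $S$, and the guarantee of [1] is then $\widetilde O(\sqrt{nSK})$. Theorem 3.1 with $M=n^d$ shows that this is the right order for dense costs and large $K$. Theorem 4.3 replaces $S$ by $M$. Grids therefore enjoy a gain of order $\sqrt{M/SA}$, the analogue of the gain for experts in [5].

**Remark.** With edge tests, the learner solves one linear program of size polynomial in $SA$ per episode. On grids, the exponentially many path tests are needed only to obtain $\theta\le M$ when $d\ge3$.

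### 4.2 Lower bound for all acyclic networks

As $d$ grows, the exponent $d/(2d-1)$ tends to $1/2$. Trees reach this exponent, but a logarithmic factor remains that no deep acyclic network can avoid.

**Theorem 4.4.** *Let $K\ge2$. Let $\mathcal M$ be deterministic and acyclic with $A\ge2$ actions per state, and suppose every path from $s_0$ to $g$ has at least $K^{1/4}$ edges. Then*
$$\mathcal R_K(\mathcal M,1)\ge\frac{\sqrt{K\log K}}{16A}.$$
*On the complete $A$-ary tree of any depth, with all actions at the last level leading to $g$, we have $\mathcal R_K(\mathcal M,1)=O_A(\sqrt{K\log K})$.*

**Proof intuition.** The adversary extends the best path by one edge per phase. In phase $j$ it must also block about $j$ earlier exits, so each edge is jammed with probability about $1/j$. Phase lengths proportional to $1/j$ give regret about $(K\sum_j1/j)^{1/2}$. See Appendix D.

## 5 Slippery transition setting

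We now show that the polynomial gain over linear regret does not survive noise in the transitions.

**Theorem 5.1.** *Let $p\in(0,\frac13]$, $M,K\ge1$ and $n\ge2\lceil M^{1/d}+\log(6dMK)\rceil$. Then*
$$\mathcal R_K(\mathcal G_{d,n,p},M)=\Theta\bigg(\frac{MK}{(M^{1/d}+\log K)^{d-1}}\bigg).$$
*The constant in the lower bound depends only on $d$. The constant in the upper bound depends on $d$ and $p$.*

For $M=1$ and large $K$, the minimax regret is thus discontinuous at $p=0$. For $M\ge\log^dK$, it has order $KM^{1/d}$, which a fixed policy achieves without learning.

**Proof intuition.** A policy that always pushes towards the origin is proper, because it eventually slips out of the box. The adversary builds walls within a radius $r$ that this policy never pays for. Its only costly action is at the origin, where the mean cost is exponentially small in $r$. For $r\gtrsim\log MK$ this action is usually never charged, so the policy is free in hindsight. Yet every learner pays about $M/r^{d-1}$ per episode in expectation. The use of a slow, rarely charged loop goes back to [3]. Here the adversary builds such a loop out of slips.

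For the upper bound, a run of about $\log K$ consecutive slips occurs early enough to spread any slow policy over about $\log^{d-1}K$ parallel routes. The proofs are in Appendix E.

## 6 Conclusion, limitations and future work

Structure can make the benefit of sparsity polynomial, and on grids we have determined its extent. Deterministic grids admit regret $K^{d/(2d-1)}$ regardless of their size. On slippery grids, no bound of order $K^{1-\epsilon}$ holds uniformly in the size and the hitting time.

A gap of at most $\sqrt\theta$ remains in the middle regime when $d\ge3$ and $M$ grows. Our learners know $M$ and $K$. The lower bound of Theorem 5.1 concerns expected regret and uses a very slow comparator, as the protocol of [1] allows. It would be interesting to know on which other graphs Theorem 4.2 is tight, for example on all Cayley graphs of polynomial growth.

## References

[1] E. Johnson, A. Rumi, C. Pike-Burke, P. Rebeschini. Stochastic shortest path with sparse adversarial costs. NeurIPS, 2025. arXiv:2511.00637.

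[2] A. Rosenberg, Y. Mansour. Stochastic shortest path with adversarially changing costs. IJCAI, 2021.

[3] L. Chen, H. Luo, C.-Y. Wei. Minimax regret for stochastic shortest path with adversarial costs and known transition. COLT, 2021.

[4] P. Zhao, L.-F. Li, Z.-H. Zhou. Dynamic regret of online Markov decision processes. ICML, 2022.

[5] J. Kwon, V. Perchet. Gains and losses are fundamentally different in regret minimization: the sparse case. JMLR, 2016.

[6] S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.

[7] E. Takimoto, M. Warmuth. Path kernels and multiplicative updates. JMLR, 2003.

[8] W. Koolen, M. Warmuth, J. Kivinen. Hedging structured concepts. COLT, 2010.

[9] A. Washburn, K. Wood. Two-person zero-sum games for network interdiction. Operations Research, 1995.

[10] P. Bergé, V. Chernyshev, M. Marin, A. Pyrko, L. Salaün. Tight asymptotic competitive ratio for the Canadian Traveller Problem on unit-weighted grids. arXiv:2610.13712, 2026.

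[11] A. Bernstein, N. Shimkin. Response-based approachability and its application to generalized no-regret algorithms. arXiv:1312.7658, 2013.

[12] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

[13] I. Benjamini, G. Kozma. A resistance bound via an isoperimetric inequality. Combinatorica, 2005.

[14] M. Guillot, G. Stauffer. The stochastic shortest path problem: a polyhedral combinatorics perspective. European Journal of Operational Research, 2020.

[15] L. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. Bulletin of the AMS, 1949.

## A Lower bound from mazes

Write $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$.

**Lemma A.1.** *Let $V(g)=0$, and suppose $\mu(s,a)=(V(s)-PV(s,a))_+$ defines an element of $\mathcal C$. If the $c_k$ are i.i.d. and $M$-sparse with mean $\mu$, then*
$$\mathcal R_K(\mathcal M,M)\ge KV(s_0)-\mathbb E\,J(C).$$

*Proof.* Multiply (1) by $V(s)$ and sum over $s$. This gives $\langle q,\mu\rangle\ge V(s_0)$ for all $q\in\Delta$. The trajectory in episode $k$ is independent of $c_k$, so its expected cost is at least $V(s_0)$. The supremum over cost sequences is at least the average. ∎

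**Lemma A.2.** *Let $\mu\in\mathcal C$, and fix disjoint pairs $\{x,x'\}\subseteq\Gamma$ with $\mu(x)=\mu(x')=\alpha\le\frac12$. There is a distribution on $M$-sparse $0/1$ vectors with mean $\mu$ such that, for $K$ independent draws and each pair,*
$$\mathbb E\min\{C(x),C(x')\}\le K\alpha-\tfrac14\min\{K\alpha,\sqrt{K\alpha}\}.$$

*Proof.* Merge each pair into one coordinate of mass $2\alpha\le1$. Draw an $M$-sparse $0/1$ vector with the merged mean. Send each merged $1$ to $x$ or $x'$ by a fair coin.

Then $Y=C(x)-C(x')$ is a sum of $K$ independent symmetric variables in $\{0,\pm1\}$. With $v=2K\alpha$, we have $\mathbb EY^2=v$ and $\mathbb EY^4\le v+3v^2$. By Hölder's inequality,
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac v{\sqrt{1+3v}}\ge\tfrac12\min\{v,\sqrt v\}.$$
The expected minimum equals $K\alpha-\frac12\mathbb E|Y|$. ∎

*Proof of Theorem 3.1.* Fix an integer $m$ with $2\le m\le n/3$.

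**The corridor.** Number the points $y\in\{0,\dots,m-1\}^d$ by $\iota(y)\in\{0,\dots,m^d-1\}$ in snake order. That is, traverse the layers $y_d=0,1,\dots$ in turn, using the $(d-1)$-dimensional snake order in even layers and its reverse in odd layers. Then $\iota(0)=0$, consecutively numbered points are adjacent, and $\lfloor\iota(y)/m^{d-1}\rfloor=y_d$.

Split the cube $Q=\{0,\dots,2m-1\}^d$ into blocks $2y+\{0,1\}^d$. Set $W=m^d-1-\iota(y)$ on block $y$. Adjacent blocks lie in equal or adjacent layers, so $W$ is $\Lambda$-Lipschitz on $Q$ for the $\ell_1$ distance, with $\Lambda=2m^{d-1}$. Extend it to $\mathbb Z^d$ by
$$W(z)=\max_{z'\in Q}\big(W(z')-\Lambda\|z-z'\|_1\big)_+.$$
The extension is $\Lambda$-Lipschitz. Since $W<m^d$, it vanishes outside $(-m,3m)^d$, and in particular outside the box.

It also vanishes whenever $z_d\ge2m$. Indeed, a point $z'$ of block $y$ has $W(z')<(m-y_d)m^{d-1}$, while $\|z-z'\|_1\ge m-y_d$.

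**The costs.** Put $M'=\min\{M,m^d\}$ and
$$\alpha=\frac{M'}{2d(4m)^d\Lambda},\qquad V=\alpha W.$$
The vector $\mu$ of Lemma A.1 has at most $2d(4m)^d$ non-zero entries, each at most $\alpha\Lambda\le\frac12$. Hence $\mu\in\mathcal C$.

There are $2^{d-1}\ge2$ edges from each block to the next, all of mean cost $\alpha$. Pair two of them at each of the $m^d-1$ crossings, and draw the costs from Lemma A.2.

**The regret.** Consider the route that visits the blocks in order, taking the cheaper paired edge at each crossing. From the last block it leaves the box in direction $e_d$. Edges inside blocks have mean zero, as do the edges of the final segment, where $W=0$. These edges are never charged. Since $V(0)=(m^d-1)\alpha$, the two lemmas give
$$\mathcal R_K\ge\frac{m^d-1}4\min\{K\alpha,\sqrt{K\alpha}\}=\Omega\Big(\min\Big\{\frac{M'K}{m^{d-1}},\sqrt{M'Km}\Big\}\Big).$$

Let $\rho=(MK)^{1/(2d-1)}$ and $\ell=\min\{n,\max\{M^{1/d},\rho\}\}$. Choose $m=\max\{2,\lfloor\ell/3\rfloor\}$, which is admissible because $n\ge6$. Then $m=\Theta(\ell)$, and $M'=\Theta(M)$ because $\ell\ge M^{1/d}$. Finally, $\min\{n,\rho\}\le\ell\le\max\{M^{1/d},\rho\}$ gives
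$$\frac{MK}{\ell^{d-1}}\ge\min\{KM^{1/d},\rho^d\},\qquad\sqrt{MK\ell}\ge\min\{\sqrt{nMK},\rho^d\}.\qquad∎$$

## B Guarantee of the forecasting learner

*Proof of Lemma 4.1.* The saddle point satisfies $\langle q_k,\mu_k\rangle=J(\mu_k)$ and $\langle q_k-w_k,c_k\rangle\le\langle q_k-w_k,\mu_k\rangle$. Therefore
$$\langle q_k,c_k\rangle+\langle w_k,\mu_k-c_k\rangle\le J(\mu_k).\tag{4}$$

Fix a test and drop its index. The numbers $x=(1-2\eta)\mu_k(F)/\lambda$ and $y=c_k(F)/\lambda$ lie in $[0,\eta]$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$e^{x-y}-1\le x-y+\eta(x+y)\le\frac{1-\eta}\lambda\big(\mu_k(F)-c_k(F)\big).$$
The last step uses $(1+\eta)(1-2\eta)\le1-\eta$.

It follows that $\Psi_k=\sum_i\lambda_i\beta_iZ_{i,k}$ satisfies $\Psi_{k+1}-\Psi_k\le\langle w_k,\mu_k-c_k\rangle$. Summing (4) and using superadditivity gives
$$\sum_k\langle q_k,c_k\rangle\le J(\nu)+\sum_i\lambda_i\beta_i-\Psi_{K+1}.$$
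For $u>0$, the inequality $t\ge\log t$ gives $\beta Z\ge u(\log Z-\log(u/\beta))$. For $u=0$ we use $\beta Z\ge0$. Applying this to each term of $\Psi_{K+1}$ proves the lemma. ∎

## C Upper bound on grids

### C.1 Spreading over parallel routes

In this subsection $p\in[0,\frac13]$. We generate the dynamics from i.i.d. coins, one per step, which say whether a slip occurs and in which direction. A strategy that sees past coins still has visit counts satisfying (1), so it defines an element of $\Delta$. To bound costs from above, we may let the walk continue on $\mathbb Z^d$ after it leaves the box, with zero cost outside.

For an integer $r\ge1$ put $N=(d-1)r$. For each $(j_2,\dots,j_d)\in\{0,\dots,r-1\}^{d-1}$, form the word with $j_i$ copies of $e_i$ for $i=2,\dots,d$, padded with copies of $e_1$ to length $N$. Let $\mathcal W_r$ be the set of these $r^{d-1}$ words. Their vector sums $\sigma(\omega)$ are distinct and all have coordinate sum $N$.

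**Lemma C.1.** *Let $\omega$ be uniform on $\mathcal W_r$ and independent of a random point $Y$. The walk that starts at $Y+\sigma(\omega)$ and always plays $e_1$ visits each site at most $\frac32r^{1-d}$ times in expectation. From an arbitrary start, the bound is $\frac32$.*

*Proof.* Under $e_1$, the coordinate sum increases by one with probability $1-p/2$ and decreases by one otherwise. This biased walk visits any level at most $1/(1-p)\le\frac32$ times in expectation. This proves the second claim.

Visits to $z$ from $Y+\sigma(\omega)$ correspond to visits to $z-\sigma(\omega)$ from $Y$. These $r^{d-1}$ points are distinct and lie on one level. Averaging over $\omega$ proves the first claim. ∎

**Lemma C.2.** *For $p\in[0,\frac13]$ and all $n$, we have $\mathcal R_K(\mathcal G_{d,n,p},M)=O(KM^{1/d})$.*

*Proof.* Take $r=\lceil M^{1/d}\rceil$ and draw $\omega$ uniformly from $\mathcal W_r$. Play its letters in order, repeating each until it is executed without a slip. Then play $e_1$ forever.

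The first stage lasts at most $\frac32N$ steps in expectation. It ends at $Y+\sigma(\omega)$, where $Y$ is the sum of the slips and is independent of $\omega$. By Lemma C.1, the visit counts $q$ satisfy
$$\langle q,c\rangle\le\tfrac32\big(N+Mr^{1-d}\big)=O(M^{1/d})\qquad\text{for all }c\in\mathcal C.$$
The learner plays $\pi_q$ in every episode. ∎

### C.2 Proof of Theorem 4.3

The first term is Lemma C.2. For the others, let $U$ be rooted with $|\partial U|<2b$, and let $U_i$ be its projection along axis $i$. Each point of $U_i$ accounts for at least two boundary edges, so $|U_i|<b$.

The Loomis–Whitney inequality [15] states that $|U|^{d-1}\le\prod_i|U_i|$. Also, if $z\in U$ has $|z_j|=t$, then connectedness gives $|U_i|\ge t+1$ for $i\ne j$. Hence $U\subseteq(-b,b)^d$, and we may take
$$v_b=\min\{b^{d/(d-1)},S\},\qquad|E_b|\le2d\min\{(2b)^d,S\}.$$

**The third term.** Put $b_0=S^{(d-1)/d}=(2n+1)^{d-1}$. For $b\le b_0$,
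$$h_b/b=O\big(b^{1/(d-1)}(1+\log(b_0/b))\big).$$
For $b>b_0$, we have $h_b/b=O(S/b)$. Summing over powers of two gives $\sum_bh_b/b=O(n)$. Apply Theorem 4.2 with $B=\sqrt{MK/n}$.

**The second term.** Put $B=(MK/\theta)^{(d-1)/(2d-1)}\le MK$. If $d=2$, then $|E_b|\le16v_b$, so $h_b=O(v_b)$. In every dimension, $h_b=O(v_b\min\{M,\log 2b\})$. Thus $h_b=O(\theta b^{d/(d-1)})$ for $b\le B$, and Theorem 4.2 gives
$$\mathcal R_K=O\Big(\frac{MK}B+\theta B^{\frac d{d-1}}\Big)=O\Big(\theta^{\frac{d-1}{2d-1}}(MK)^{\frac d{2d-1}}\Big).$$
Since $\theta\ge1$ and $(d-1)/(2d-1)<\frac12$, the claim follows. ∎

## D Acyclic networks

*Proof of Theorem 4.4.* Put $H=\lfloor K^{1/4}\rfloor$, $L=\sum_{j\le H}1/j$ and $K_j=\lfloor K/(jL)\rfloor$. Then $\sum_jK_j\le K$ and $\frac14\log K\le L\le H$.

We build a random path with states $z_0=s_0,z_1,\dots$ and edges $x_1,x_2,\dots$. In phase $j\le H$, let $X_j$ consist of all edges out of $z_0,\dots,z_{j-1}$ other than $x_1,\dots,x_{j-1}$. Then $2\le|X_j|\le jA$. For $K_j$ episodes, charge one independent uniform edge of $X_j$.

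Among two edges out of $z_{j-1}$ fixed before the phase, let $x_j$ be one charged least often, and let $z_j$ be its head. After phase $H$ all costs are zero. The sequence does not depend on the learner.

Every route to $g$ meets $X_j$, so the learner pays at least $y_j=K_j/|X_j|$ in expectation during phase $j$. By acyclicity, $x_j$ is charged only in phase $j$, and any continuation from $z_H$ to $g$ is free. Given the earlier phases, the costs of phase $j$ have the distribution in Lemma A.2 with $M=1$. The expected regret is therefore at least $\frac14\sum_j\min\{y_j,\sqrt{y_j}\}$.

Since $j^2L\le K$, we have $y_j\ge K/(2Aj^2L)\ge1/(2A)$. Consequently
$$\mathcal R_K\ge\frac14\sum_{j\le H}\sqrt{\frac{y_j}{2A}}\ge\frac{\sqrt{KL}}{8A}\ge\frac{\sqrt{K\log K}}{16A}.$$

In the complete tree, a rooted set has $|\partial U|=(A-1)|U|+1>|U|$. We may take $v_b=2b$, so $h_b/b=O_A(1)$ when $M=1$. Theorem 4.2 with $B=\sqrt{K/\log K}$ gives the upper bound. ∎

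## E Slippery grids

### E.1 Lower bound in Theorem 5.1

**A policy that stays near the origin.** Let $\kappa=\log(2+\sqrt3)\in(1.3,1.4)$, so that $\cosh\kappa=2$. Put $\Phi(z)=\sum_i\cosh(\kappa z_i)$. At $z\ne0$, let $\pi$ move a coordinate of largest absolute value towards zero, and let $\pi(0)=e_1$. Since $p>0$, this policy is proper.

Let $t=\|z\|_\infty\ge1$. The intended move lowers $\Phi$ by at least $\frac12\cosh(\kappa t)$, because $\cosh(\kappa t)\ge\cosh\kappa\cdot\cosh(\kappa(t-1))$. A slip raises $\Phi$ in expectation by $\Phi(z)/d\le\cosh(\kappa t)$. As $p\le\frac13$, the walk on $\mathbb Z^d$ satisfies
$$P\Phi(z,\pi(z))\le\Phi(z)\qquad(z\ne0).\tag{5}$$
At the origin, every move takes $\Phi$ from $d$ to $d+1$.

**The costs.** Let $r=\lceil M^{1/d}+\log(6dMK)\rceil$ and $G=e^{\kappa r}\ge6dMK$. Define
$$\alpha=\frac M{4d(5r)^d},\qquad\varphi(y)=\log_+\frac{G^2}{G+y},\qquad V(z)=\alpha\,\varphi(\Phi(z)).$$
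Since $\Phi(z)\ge e^{\kappa(\|z\|_\infty-1)}$, the function $V$ vanishes when $\|z\|_\infty>2r$. In particular it vanishes outside the box.

Values of $\Phi$ at adjacent sites differ by a factor at most $e^\kappa$, so values of $V$ differ by at most $2\alpha$. The vector $\mu$ of Lemma A.1 thus has at most $2d(5r)^d$ non-zero entries, each at most $2\alpha\le1$. Hence $\mu\in\mathcal C$. Draw i.i.d. $M$-sparse $0/1$ costs with mean $\mu$. Since $G\ge d$,
$$V(0)\ge\alpha\log(G/2)\ge\alpha r/2.$$

**The regret.** The function $\varphi$ is convex and non-increasing. By Jensen's inequality and (5), $PV(z,\pi(z))\ge V(z)$ for $z\ne0$, so $\mu(z,\pi(z))=0$ there. At the origin,
$$\mu(0,e_1)=\alpha\big(\varphi(d)-\varphi(d+1)\big)\le\alpha/G.$$
Thus $J(C)=0$ unless $(0,e_1)$ is charged in some episode, an event of probability at most $K\alpha/G$.

In all cases, Lemma C.1 gives $J(C)\le\frac32\|C\|_1\le\frac32MK$. Therefore $\mathbb E\,J(C)\le\frac32\alpha MK^2/G\le\alpha K/4$. By Lemma A.1,
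$$\mathcal R_K\ge\frac{\alpha Kr}2-\frac{\alpha K}4\ge\frac{\alpha Kr}4=\Omega\Big(\frac{MK}{r^{d-1}}\Big).$$
Finally, $r=O(M^{1/d}+\log K)$ because $\log M\le dM^{1/d}$. ∎

### E.2 Upper bound in Theorem 5.1

Constants may now depend on $d$ and $p$. By Lemma C.2, it suffices to prove $\mathcal R_K=O(MK/\log^{d-1}K)$ for $K$ larger than such a constant. Put
$$r=\Big\lfloor\frac{\log K}{4(d-1)\log(2d/p)}\Big\rfloor\ge1,\qquad N=(d-1)r,\qquad H=N\lceil K^{1/3}\rceil.$$
Let $E$ be the set of pairs $(z,a)$ with $\|z\|_\infty\le H$. Run the learner of Section 4 with one test for each singleton in $E$, using $\eta=K^{-1/2}$, $\lambda=\sqrt K$ and $\beta=1/|E|$.

We bound $J(\nu)$ by exhibiting a strategy. Let $\pi^\star$ attain $J(C)$. Follow $\pi^\star$, and divide time into blocks of $N$ steps. Call a block *successful* if all its steps are slips and their directions spell a word of $\mathcal W_r$. Switch permanently to $e_1$ after the first successful block, or at time $H$ if none has occurred.

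Let $u$ be the expected visit counts before the switch and before reaching $g$. Then $u$ is supported on $E$ and $\|u\|_1\le H$. It is also bounded by the visit counts of $\pi^\star$, so $\langle u,C\rangle\le J(C)$.

For the cost after the switch, continue the walk on $\mathbb Z^d$ as in Appendix C.1, extending $\pi^\star$ arbitrarily. Blocks succeed independently, each with probability at least $(p/2d)^N\ge K^{-1/4}$. So none succeeds by time $H$ with probability at most $\exp(-K^{1/12})$.

Given which block is the first to succeed, its word is uniform on $\mathcal W_r$ and independent of the position at the start of that block. The two parts of Lemma C.1 then give
$$J(\nu)\le\langle u,\nu\rangle+\tfrac32MK\big(r^{1-d}+e^{-K^{1/12}}\big).$$

Apply Lemma 4.1 with multipliers $u$. The terms $\langle u,\nu\rangle$ cancel up to $2\eta\langle u,\nu\rangle\le2H\sqrt K$. This leaves
$$\mathbb E[R_K]\le\tfrac32MK\big(r^{1-d}+e^{-K^{1/12}}\big)+\sqrt K\big(1+2H+H\log(H|E|)\big).$$
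The first term is $O(MK/\log^{d-1}K)$. The second is $O(K^{5/6}\log^2K)$, which is of smaller order. ∎
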